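# The Bayes Regret of Generalized Linear Bandits with Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Local differential privacy (LDP) lets a contextual bandit learn from users who do not trust the server. Han, Liang, Wang and Zhang showed that LDP preserves polylogarithmic regret under diversity and margin conditions. In natural models with random arm parameters, these conditions hold almost surely. In this paper, we show that no LDP algorithm can in general keep the guarantee on average. With contexts uniform on the sphere in $\mathbb R^d$ and $K>d$ arm parameters uniform on the ball, the optimal Bayes regret under $\varepsilon$-LDP is
$$\Theta\big(\varepsilon^{-2}(\varepsilon^2T)^{(d-1)/(3d-2)}\big),$$
although it is polylogarithmic without privacy. The same rate holds for every $K\ge2$ when the context consists of an intercept and covariates uniform on a cube. For fewer arms on the sphere we also find the exact exponent, which is positive precisely when $d<2K-3$. The upper bounds come from one algorithm that does not know the prior and collects one bit per user. Finally, we determine the dependence on $\delta$ under $(\varepsilon,\delta)$-LDP up to logarithmic factors.

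## 1 Introduction

A contextual bandit algorithm chooses a treatment, a price or a recommendation from the features of each user. These features and the user's response are often sensitive. Under local differential privacy, each user randomizes her data before the server sees them (Duchi et al., 2018). The basic question is how much regret this adds.

The worst-case dependence on the horizon $T$ is now understood. Zheng et al. (2020) obtained regret of order $T^{3/4}$. Han et al. (2021) obtained $\tilde O(\sqrt T/\varepsilon)$ for diverse stochastic contexts, with a matching lower bound. Li et al. (2024), Chen and Rakhlin (2025) and Chen et al. (2025) removed the diversity assumption. Minimax rates have also been studied for nonparametric rewards (Ma et al., 2025) and tabular contexts (Richard, 2026).

Han et al. (2021) also proved a much faster rate. In their *multi-parameter* setting, each of the $K$ arms has its own parameter in $\mathbb R^d$. They assume a margin condition, and that each arm is either uniformly suboptimal or optimal on a diverse set of contexts. The regret is then $O(\varepsilon^{-2}\log^2T)$, close to the non-private rates of Goldenshluger and Zeevi (2013) and Bastani and Bayati (2020). They ask whether the dependence on $\varepsilon$ is optimal. Under similar conditions, Huang et al. (2023) give logarithmic lower bounds in a federated model with user-level privacy.

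For contexts uniform on the sphere, as in the simulations of Han et al., almost every choice of parameters satisfies these conditions. Does a random instance then have polylogarithmic expected regret? Without privacy, averaging logarithmic bounds over a smooth prior typically costs one more logarithm (Lai, 1987; Atsidakou et al., 2023). We show that under LDP it can cost a power of $T$, and we compute that power. The prior and the context distribution are fixed and do not depend on $T$ or $\varepsilon$. We know of no earlier separation of this kind between locally private and non-private bandits.

| Contexts | Arms and dimension | Lower bound | Upper bound |
|---|---|---|---|
| Polyhedral (e.g. with intercept) | $K\ge2$ | $n^{\frac{d-1}{3d-2}}$ | $n^{\frac{d-1}{3d-2}}$ |
| Spherical | $K>d$ | $n^{\frac{d-1}{3d-2}}$ | $n^{\frac{d-1}{3d-2}}$ |
| Spherical | $K\le d<2K-3$ | $n^{\frac{2K-3-d}{3K-5}}$ | $n^{\frac{2K-3-d}{3K-5}}$ |
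| Spherical | $d=2K-3$ | $\log^2n$ | $\log^3n$ |
| Spherical | $d>2K-3$ | $\log n$ | $\log^2n$ |

*Table 1.1: $\varepsilon^2$ times the optimal Bayes regret under $\varepsilon$-LDP, up to constants (Theorem 4.1). Here $n=\varepsilon^2T$ and $d\ge2$, and $K\ge3$ in the spherical rows.*

**Contributions.** Table 1.1 lists the main rates.

1. We prove that local privacy makes the Bayes regret polynomial. The cause is an arm that is optimal on a thin set of contexts. The few users who benefit from it are drowned out by the privacy noise of all the others.

2. We give an algorithm that matches every polynomial rate in the table up to a constant factor. It replaces the fixed warm-up of Han et al. with forced exploration in proportion to a computable bound on its current regret.

3. For spherical contexts, we determine how the constants in the fast rate must grow as an instance approaches degeneracy. We also show that the factor $\varepsilon^{-2}$ is necessary, which answers the question of Han et al. for margin exponent one.

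4. We extend the Bayes rates to $(\varepsilon,\delta)$-LDP, up to logarithmic factors. The non-private problem is a special case.

## 2 Preliminaries

**Notations.** We write $[K]=\{1,\dots,K\}$, $\mathbb B$ for the closed Euclidean unit ball of $\mathbb R^d$, and $\bar x=x/\|x\|$. The positive constants $c,C$ may change between lines. They depend only on $d$, $K$ and the quantities $\zeta,L,A,\mathcal X$ introduced below. Throughout,
$$d\ge2,\qquad 0<\varepsilon\le1,\qquad 0\le\delta\le\varepsilon^2,\qquad n:=\varepsilon^2T\ge2 .$$

### 2.1 Local Differential Privacy

**Definition 2.1.** A Markov kernel $Q$ is $(\varepsilon,\delta)$-LDP if $Q(E\mid v)\le e^\varepsilon Q(E\mid v')+\delta$ for all inputs $v,v'$ and all events $E$. It is $\varepsilon$-LDP if this holds with $\delta=0$.

The choice $\varepsilon=\delta=1$ imposes no constraint. Our lower bounds use the following inequality, in which $QP$ is the law of the output when the input has law $P$. For $\delta=0$, it is a form of the contraction inequalities of Duchi et al. (2018) and Duchi and Ruan (2024).

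**Lemma 2.1.** If $Q$ is $(\varepsilon,\delta)$-LDP and $dP/dP'=1+g$, then
$$\mathrm{KL}(QP\,\|\,QP')\le 8\varepsilon^2(\mathbb E_{P'}|g|)^2+8\delta\,\mathbb E_{P'}g^2 .$$

### 2.2 Locally Private Bandits

Let $H_t$ consist of the server's own randomness and the messages it received before round $t$. From $H_t$, the server selects a possibly randomized policy and a kernel $Q_t$. User $t$ applies the policy to her context $X_t$ and pulls an arm $a_t\in[K]$. She observes a Bernoulli reward $r_t$ with mean $\mu(X_t^\top\theta_{a_t})$ and sends a message drawn from $Q_t(\cdot\mid X_t,a_t,r_t)$.

The algorithm is $(\varepsilon,\delta)$-LDP if every $Q_t$ is. As in Han et al. (2021), the context, the arm and the reward are all protected. For $\theta=(\theta_1,\dots,\theta_K)\in\mathbb B^K$, the regret is
$$\mathrm{Reg}(T;\theta)=\mathbb E\sum_{t=1}^T\Big(\max_i\mu(X_t^\top\theta_i)-\mu(X_t^\top\theta_{a_t})\Big).$$

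**Assumption 1 (Link).** The function $\mu:[-1,1]\to[0,1]$ is differentiable, and $0<\zeta\le\mu'\le L$.

**Assumption 2 (Contexts).** Let $\mathcal X\subset\mathbb R^d$ be a closed convex cone, $\Omega$ its set of unit vectors, and $\sigma$ the uniform probability measure on $\Omega$. The contexts are i.i.d., $1/A\le\|X_t\|\le1$, and $\bar X_t$ has a $\sigma$-density with values in $[1/A,A]$. One of the following holds.

* *Spherical case:* $\mathcal X=\mathbb R^d$ and $K\ge3$. We set $k=\min\{K-2,d-1\}$.
* *Polyhedral case:* $\mathcal X$ is polyhedral, has nonempty interior and contains no line, and $K\ge2$. We set $k=d-1$.

Assumption 1 covers the linear link $(1+u)/2$ and the logistic link. The polyhedral case covers $X_t=(1,\xi_t)/\sqrt d$ with $\xi_t$ uniform on $[-1,1]^{d-1}$. In both cases $1\le k\le d-1$.

Define the advantage of arm $i$, its maximum, and the *separation* of the instance by
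$$f_i(x)=x^\top\theta_i-\max_{j\ne i}x^\top\theta_j,\qquad h_i=\max_{x\in\Omega}f_i(x),\qquad h(\theta)=\min_i|h_i| .$$
Arm $i$ is strictly optimal somewhere if $h_i>0$, and is uniformly suboptimal if $h_i<0$. Every instance with $h(\theta)>0$ satisfies the diversity condition of Han et al. and their margin condition with exponent one. Moreover, $h(\theta)>0$ for almost every $\theta$. Both facts are proved in Appendix A.

## 3 Fixed-Parameter Setting

In this section we present the algorithm and bound its regret in terms of the separation. The algorithm knows $T$, $\mu$, $A$ and $\mathcal X$. It does not know $h(\theta)$ or the context density. It has three components.

**Elimination.** The server keeps a compact convex confidence set $\Theta_i$ for each arm. Put
$$u_i(x)=\max_{\theta'\in\Theta_i}x^\top\theta',\qquad l_i(x)=\min_{\theta'\in\Theta_i}x^\top\theta' .$$
The *width* $w_i=u_i-l_i$ of $\Theta_i$ is a seminorm. Arm $i$ is *plausible* on the set $S_i=\{x\in\Omega:u_i(x)\ge\max_jl_j(x)\}$. Let $W(x)$ be the largest width of a plausible arm at $x$ if at least two arms are plausible there, and zero otherwise. The *uncertainty* is $\Delta=\int W\,d\sigma$.

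**Weighted update.** Consider $\tau$ users who pull arm $i$ whenever $\bar X_t$ lies in a set $S$. The routine $\mathrm{SGD}(S,\Lambda)$ chooses an invertible matrix $U$ with
$$\int_S\frac{(Ux)(Ux)^\top}{\|Ux\|}\,d\sigma(x)=I_d. \tag{3.1}$$
This normalization goes back to Lewis (1978). We take its use in private regression from Chen et al. (2025), who also combine it with elimination.

Put $\lambda_0=\zeta/A^2$, $G=d/\tanh(\varepsilon/2)$ and $\vartheta_1=0$. The $t$-th user receives $\vartheta_t$ and a uniformly random index $j\in[d]$. She computes
$$g_t=\mathbf 1\{\bar X_t\in S\}\big(\mu(X_t^\top U^\top\vartheta_t)-r_t\big)\frac{UX_t}{\|UX_t\|}$$
and sends a sign $Z_t\in\{\pm1\}$ with mean $\tanh(\varepsilon/2)\,g_{t,j}$. The server obtains $\vartheta_{t+1}$ by projecting $\vartheta_t-GZ_te_j/(\lambda_0t)$ onto $\{\vartheta:U^\top\vartheta\in\mathbb B\}$. The output is the ellipsoid
$$\big\{U^\top\vartheta:\ \|\vartheta-\vartheta_{\tau+1}\|^2\le6\Lambda G^2/(\lambda_0^2\tau)\big\}.$$

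A second routine, $\mathrm{LS}(S)$, serves only to show that our dependence on $\delta$ is tight. Each user sends her data with probability $\delta$ and a blank otherwise. Using the revealed data with $\bar X_t\in S$, the server finds a minimizer $\hat\theta$ of $\sum_t(\mu(X_t^\top\theta')-r_t)^2$ over a $(1/n)$-net of $\mathbb B$ with at most $(3n)^d$ points. With $\Sigma=\int_Sxx^\top d\sigma$ and a large enough constant $C$, the output is
$$\big\{\theta':(\theta'-\hat\theta)^\top\Sigma(\theta'-\hat\theta)\le C\log n/(\delta\tau)\big\}.$$
If $\sigma(S)=0$ or $\tau=0$, both routines collect nothing and return $\mathbb B$.

**Balanced exploration.** The uncertainty bounds the regret per round of playing plausible arms, up to a constant. We spend a comparable amount on pulling each arm regardless of the context.

> **Algorithm 1: LDP elimination with balanced exploration**
>
> Set $\Theta_i=\mathbb B$ for all $i$. For epochs $\ell=0,1,\dots$, until $T$ users have been served:
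>
> 1. Set $\tau_\ell=2^\ell\lceil\varepsilon^{-2}\rceil$ and $\Lambda_\ell=1+\log(T/\tau_\ell)$. Compute $S_1,\dots,S_K$ and the uncertainty $\Delta_\ell$.
> 2. For each arm $i$:
>    * Serve $\tau_\ell$ users with arm $i$ if $\bar X_t\in S_i$, and with the first plausible arm otherwise. Run $\mathrm{SGD}(S_i,\Lambda_\ell)$ on them.
>    * If $\delta>0$, serve $\tau_\ell$ more users in the same way and run $\mathrm{LS}(S_i)$ on them.
>    * Serve $\lceil\tau_\ell\Delta_\ell\rceil$ users with arm $i$ at every context. Run $\mathrm{SGD}(\Omega,\Lambda_\ell)$ on them.
> 3. Intersect each $\Theta_i$ with the sets returned for arm $i$. If the intersection is empty, leave $\Theta_i$ unchanged.

The confidence levels decrease over the epochs, in the manner of Auer and Ortner (2010). This keeps logarithms out of the polynomial rates.

### 3.1 Privacy Guarantee

**Proposition 3.1.** Algorithm 1 is $(\varepsilon,\delta)$-LDP. With $\delta=0$, it is $\varepsilon$-LDP and each user sends at most one bit.

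### 3.2 Regret Analysis

**Theorem 3.1.** Under Assumptions 1 and 2, for every $\theta\in\mathbb B^K$ and $h=h(\theta)$, Algorithm 1 satisfies
$$\mathrm{Reg}(T;\theta)\le C\varepsilon^{-2}\min\big\{n^{1/2},\ n^{1/3}h^{-2/3},\ h^{-(k+1)}\log^2n\big\}.$$
If $\delta>0$, it also satisfies $\mathrm{Reg}(T;\theta)\le C\log^2n/(\delta h)$.

The first term is the known worst-case order. The other two govern the Bayes regret. The next theorem shows that all three are needed. Write
$$\varphi(n,h)=\min\{n^{1/2},\ n^{1/3}h^{-2/3},\ h^{-(k+1)}\}.$$

**Theorem 3.2.** Under Assumption 1 and the spherical case of Assumption 2, there is a constant $c_0>0$ with the following property. If $0<h\le c_0$ and $\delta\le\varepsilon^2n^{-1/3}$, then every $(\varepsilon,\delta)$-LDP algorithm satisfies
$$\sup_{\theta:\,h(\theta)\ge h}\mathrm{Reg}(T;\theta)\ge c\,\varepsilon^{-2}\max\{\log n,\ \varphi(n,h)\}.$$

The condition on $\delta$ includes the customary range $\delta\le1/T$. At $h=c_0$, the diversity and margin parameters are constants. Hence the factor $\varepsilon^{-2}$ in Theorem 4.1 of Han et al. (2021) cannot be improved for margin exponent one.

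## 4 Random-Parameter Setting

We now draw the instance from a prior.

**Assumption 3 (Prior).** The prior $\Pi$ has a density with values in $[1/A,A]$ with respect to the uniform distribution on $\mathbb B^K$.

Let $\mathrm{BReg}^*(T,\varepsilon,\delta)$ be the infimum of $\int\mathrm{Reg}(T;\theta)\,d\Pi(\theta)$ over all $(\varepsilon,\delta)$-LDP algorithms. These algorithms may know the prior and the context distribution.

### 4.1 Regret Analysis

Our main result is the following.

**Theorem 4.1.** Suppose that Assumptions 1–3 hold and $\delta\le\varepsilon^2n^{-1/3}$. If $d<2k+1$, then
$$c\,\varepsilon^{-2}n^{\rho}\le\mathrm{BReg}^*(T,\varepsilon,\delta)\le C\varepsilon^{-2}n^{\rho},\qquad \rho=\frac{2k+1-d}{3k+1}.$$
If $d=2k+1$, then $\varepsilon^2\,\mathrm{BReg}^*$ lies between $c\log^2n$ and $C\log^3n$. If $d>2k+1$, it lies between $c\log n$ and $C\log^2n$. Algorithm 1 with $\delta=0$ attains all the upper bounds.

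For example, take two arms, an intercept and one covariate uniform on $[-1,1]$. The optimal Bayes regret is then $\Theta(T^{1/4}/\varepsilon^{3/2})$.

The following heuristic explains the exponent; the proofs are in Appendices D and E. An arm with a small maximal advantage $h$ is typically optimal on a set of mass $m\approx h^k$. An error $\eta<h$ in its parameter costs about $m\eta^2/h$ per round. The learner has two options.

* It can learn from the users for whom the arm is optimal. Since every user adds privacy noise, the error at time $t$ is $1/(\varepsilon m\sqrt t)$, compared with $1/\sqrt{mt}$ without privacy. The total cost is about $1/(\varepsilon^2mh)$.
* It can make $N$ users pull the arm regardless of their contexts. This costs $N+Tm/(h\varepsilon^2N)$, which is at best of order $\sqrt{Tm/h}/\varepsilon$.

The two costs meet at $h=n^{-1/(3k+1)}$. Such an arm occurs with prior probability about $h^{d-k}$. Multiplying this probability by the cost gives $\varepsilon^{-2}n^\rho$.

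### 4.2 Dependence on $\delta$

**Theorem 4.2.** Suppose that Assumptions 1–3 hold and $0\le\delta\le\varepsilon^2$. Put
$$h_*=\max\{n^{-1/(3k+1)},\ (\delta/\varepsilon^2)^{1/k}\},\qquad \gamma=\max\{2k+1-d,\ 0\}.$$
Then
$$c\,\varepsilon^{-2}h_*^{-\gamma}\le\mathrm{BReg}^*(T,\varepsilon,\delta)\le C\varepsilon^{-2}h_*^{-\gamma}\log^3n .$$

Taking $\varepsilon=\delta=1$ gives the expected non-private baseline $O(\log^3T)$. The polynomial growth in Theorem 4.1 is therefore caused by privacy. For $k=d-1$, the rate is $\min\{\varepsilon^{-2}n^\rho,1/\delta\}$ up to logarithms. In that case $\delta$ gives no polynomial gain beyond what is achieved by publishing a $\delta$-fraction of the data.

## 5 Conclusion

The polylogarithmic guarantee of Han et al. (2021) holds for almost every instance of the models studied here. For $d<2k+1$, no LDP algorithm with small $\delta$ can extend it to the average over instances, and we have found the optimal Bayes regret up to constants.

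Several questions remain. For $d\ge2k+1$, our bounds differ by one logarithm. Our constants can be exponential in $d$, and we have not addressed the cost of computing the uncertainty and the matrices $U$. Context sets with curved boundaries may give other exponents.

## References

* Atsidakou, A., Kveton, B., Katariya, S., Caramanis, C. and Sanghavi, S. (2023). Finite-time logarithmic Bayes regret upper bounds. arXiv:2306.09136.
* Auer, P. and Ortner, R. (2010). UCB revisited: improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica* 61.
* Bastani, H. and Bayati, M. (2020). Online decision making with high-dimensional covariates. *Operations Research* 68.
* Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Operations Research* 60.
* Chen, F., Li, J., Rakhlin, A. and Simchi-Levi, D. (2025). Beyond covariance matrix: the statistical complexity of private linear regression. arXiv:2502.13115.
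* Chen, F. and Rakhlin, A. (2025). Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv:2501.14928.
* Duchi, J., Jordan, M. and Wainwright, M. (2018). Minimax optimal procedures for locally private estimation. *JASA* 113.
* Duchi, J. and Ruan, F. (2024). The right complexity measure in locally private estimation: it is not the Fisher information. *Annals of Statistics* 52.
* Goldenshluger, A. and Zeevi, A. (2013). A linear response bandit problem. *Stochastic Systems* 3.
* Han, Y., Liang, Z., Wang, Y. and Zhang, J. (2021). Generalized linear bandits with local differential privacy. arXiv:2106.03365.
* Harvey, N., Liaw, C., Plan, Y. and Randhawa, S. (2019). Tight analyses for non-smooth stochastic gradient descent. *COLT*.
* Huang, R. et al. (2023). Federated linear contextual bandits with user-level differential privacy. arXiv:2306.05275.
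* Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* 15.
* Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica* 63.
* Li, J., Simchi-Levi, D. and Wang, Y. (2024). On the optimal regret of locally private linear contextual bandit. arXiv:2404.09413.
* Ma, Y., Jiang, F., Zhao, Z., Yang, H. and Yu, Y. (2025). Locally private nonparametric contextual multi-armed bandits. arXiv:2503.08098.
* Rakhlin, A., Shamir, O. and Sridharan, K. (2012). Making gradient descent optimal for strongly convex stochastic optimization. *ICML*.
* Richard, H. (2026). Improved regret bounds in tabular RL under local differential privacy. arXiv:2611.03026.
* Zheng, K., Cai, T., Huang, W., Li, Z. and Wang, L. (2020). Locally differentially private (contextual) bandits learning. arXiv:2006.00701.

## Appendix A: Separation Condition

For $E\subset\Omega$, the measure $\sigma(E)$ is proportional to the volume of $\{tx:x\in E,\ 0\le t\le1\}$. Each $f_i$ is concave, positively homogeneous and $2$-Lipschitz. In particular, $f_i(x+x')\ge f_i(x)+f_i(x')$ and $|h_i|\le2$.

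**Lemma A.1.** Suppose $h_i>0$, and let $m=\sigma\{f_i\ge0\}$.

(a) $m\ge c\,h_i^k$.

(b) $\sigma\{|f_i|\le s\}\le Cms/h_i$ for $0<s\le h_i$.

(c) If $w$ is a seminorm and $S\subset\Omega$ contains $\Omega\cap\{f_i\ge0\}$, then
$$\int_Sw\,\mathbf 1\{|f_i|\le2w\}\,d\sigma\le\frac C{h_i}\min\Big\{\frac1m\Big(\int_Sw\,d\sigma\Big)^2,\ \int_Sw^2d\sigma\Big\}.$$

*Proof.* Drop the index $i$. Choose $x_0\in\Omega$ with $f(x_0)=h$, and let $\Gamma$ be the convex cone $\{x\in\mathcal X:f(x)\ge0\}$.

(a) The set $\Gamma\cap\mathbb B$ contains every point $tx_0+z$ with $1/4\le t\le1/2$, $z\in\mathcal X$ and $\|z\|\le h/16$. The admissible $z$ include a ball of radius $ch$, so these points have volume at least $ch^{d-1}$.

If $k<d-1$, we are in the spherical case. Then $f$ depends only on the projection onto $E=\mathrm{span}\{\theta_i-\theta_j:j\ne i\}$, so $x_0\in E$. Since $\dim E\le K-1=k+1$, the same construction inside $E$ has volume at least $ch^k$ in $E$. Adding any vector of $E^\perp$ of norm at most $1/4$ keeps a point in $\Gamma\cap\mathbb B$. This proves (a).

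(b) Let $F=\{x\in\mathcal X\cap\mathbb B:|f(x)|\le s\}$. Translation by $3(s/h)x_0$ increases $f$ by at least $3s$. Hence the sets $F+3j(s/h)x_0$, for $1\le j\le\lceil h/s\rceil$, are disjoint subsets of $\Gamma\cap7\mathbb B$. Therefore $\mathrm{vol}(F)\le7^d(s/h)\,\mathrm{vol}(\Gamma\cap\mathbb B)$.

(c) Denote the left side by $I$. Let $M$ be the maximum of $w$ on $\Gamma\cap\mathbb B$, attained at $x^*$. We have $w\ge M/2$ on $\frac34x^*+\frac14(\Gamma\cap\mathbb B)$, which is a subset of $\Gamma\cap\mathbb B$ of relative volume $4^{-d}$. Homogeneity gives $mM\le C\int_{\Gamma\cap\Omega}w\,d\sigma$. Using Cauchy–Schwarz for the second inequality, we obtain
$$mM\le C\int_Sw\,d\sigma,\qquad mM^2\le C\int_Sw^2d\sigma. \tag{A.1}$$

For $x\in\Omega$ and $t=\max\{0,-f(x)\}/h$, the point $x+tx_0$ lies in $\Gamma$. Thus
$$w(x)\le w(x+tx_0)+t\,w(x_0)\le M(1+2|f(x)|/h).$$

Suppose $M\le h/8$. Then $|f|\le2w$ implies $w\le2M$ and $|f|\le4M$. Part (b) gives $I\le CmM^2/h$, and (A.1) gives both bounds.

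Suppose $M>h/8$. Then $\int_Sw\,d\sigma\ge cmh$ by (A.1), so $I\le\int_Sw\,d\sigma$ gives the first bound. Splitting the integral at $w=h/2$ and using (b) gives $I\le(2/h)\int_Sw^2d\sigma+Cmh$. Since $mh\le64mM^2/h$, the second bound follows from (A.1). ∎

We can now check the conditions of Han et al. when $h=h(\theta)>0$.

* An arm with $h_i<0$ has reward gap at least $\zeta h/A$ at every context.
* An arm with $h_i>0$ is the unique optimal arm with probability at least $ch^k$. Also, $\sigma\{x:|u^\top x|\le t\}\to0$ as $t\to0$, uniformly over unit vectors $u$. Together these give their small-ball diversity condition.
* By Lemma A.1(b), the two largest mean rewards are within $s$ of each other with probability at most $Cs/h$. This is the margin condition.

**Lemma A.2.** Under Assumption 3, $\Pi\{h(\theta)\le s\}\le Cs^{d-k}$ for $0<s\le2$.

*Proof.* Fix $i$ and the parameters of the other arms. It suffices to bound the volume of $\{\theta_i\in\mathbb B:|h_i|\le s\}$.

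In the polyhedral case, there is a vector $g$ with $g^\top x\ge1$ on $\Omega$. Replacing $\theta_i$ by $\theta_i+tg$ with $t>0$ increases $h_i$ by at least $t$. Fubini's theorem bounds the volume by $Cs$.

In the spherical case, $|h_i|$ is the distance from $\theta_i$ to the boundary in $\mathbb R^d$ of $\mathrm{conv}\{\theta_j:j\ne i\}$. By Carathéodory's theorem, this boundary is covered by the convex hulls of subsets of at most $\min\{K-1,d\}=k+1$ of these points. The $s$-neighborhood of each such hull has volume at most $Cs^{d-k}$. ∎

## Appendix B: Proof of Privacy Results

*Proof of Lemma 2.1.* The KL divergence is a supremum over finite partitions, and post-processing preserves LDP. We may therefore assume that the output space is finite. Let $\bar Q=QP'$ and discard the outputs with $\bar Q(z)=0$. Write
$$Q(z\mid v)/\bar Q(z)=1+\alpha_v(z)+\beta_v(z),$$
where $1+\alpha_v(z)$ is the ratio clipped to $[e^{-\varepsilon},e^\varepsilon]$. Then $|\alpha_v(z)|\le2\varepsilon$.

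Averaging the privacy inequality gives $Q(E\mid v)\le e^\varepsilon\bar Q(E)+\delta$ and $\bar Q(E)\le e^\varepsilon Q(E\mid v)+\delta$. Apply these to $\{\beta_v>0\}$ and $\{\beta_v<0\}$ respectively. This yields $\sum_z\bar Q(z)|\beta_v(z)|\le2\delta$. Also, $\mathbb E_{v\sim P'}|\beta_v(z)|\le2$ for each $z$, because the ratio has mean one.

Since $\mathbb E_{P'}g=0$, we have $QP(z)/\bar Q(z)-1=\mathbb E_{P'}[g(v)(\alpha_v(z)+\beta_v(z))]$. By Cauchy–Schwarz, its square is at most
$$8\varepsilon^2(\mathbb E_{P'}|g|)^2+4\,\mathbb E_{P'}\big[g(v)^2|\beta_v(z)|\big].$$
Summing against $\bar Q$ bounds the $\chi^2$ divergence, which dominates KL. ∎

*Proof of Proposition 3.1.* Each user takes part in one routine. In SGD we have $|g_{t,j}|\le1$, so each sign has probability between $(1-\tanh(\varepsilon/2))/2$ and $(1+\tanh(\varepsilon/2))/2$. The ratio of the larger number to the smaller is $e^\varepsilon$. The mechanism in LS is $(0,\delta)$-LDP. ∎

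## Appendix C: Proof of Theorem 3.1

### C.1 Estimation Errors

Probabilities in this subsection are conditional on the history before the routine starts. We assume $\sigma(S)>0$ and $\tau\ge1$.

**Lemma C.1.** The output of $\mathrm{SGD}(S,\Lambda)$, with $\Lambda\ge1$, contains $\theta_i$ with probability at least $1-e^{-\Lambda}$. Its width satisfies $\int_Sw\,d\sigma\le C\sqrt{\Lambda/(\varepsilon^2\tau)}$. If $S=\Omega$, the same bound holds for $\sup_\Omega w$.

*Proof.* The map $U\mapsto\int_S\|Ux\|d\sigma$ is a norm on matrices. Hence $\int_S\|Ux\|d\sigma-\log|\det U|$ has a minimizer among invertible matrices. Differentiating along $(I+tE)U$ for every matrix $E$ gives (3.1), and taking the trace gives $\int_S\|Ux\|d\sigma=d$.

The width satisfies $w(x)\le C\|Ux\|\sqrt{\Lambda/(\varepsilon^2\tau)}$. For $S=\Omega$, we use one fixed matrix $U$ that depends only on $\mathcal X$. This proves both width bounds.

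For coverage, we use the recursion of Rakhlin et al. (2012) and a moment generating function argument in the spirit of Harvey et al. (2019). Let $\vartheta^*=U^{-\top}\theta_i$ and $D_t=\|\vartheta_t-\vartheta^*\|^2$. Write $\mathbb E_t$ for expectation given the earlier rounds. The vector $GZ_te_j$ has norm $G$ and conditional mean $\mathbb E_tg_t$. By Assumptions 1 and 2 and (3.1),
$$(\mathbb E_tg_t)^\top(\vartheta_t-\vartheta^*)\ge\frac\zeta{A^2}\int_S\frac{((Ux)^\top(\vartheta_t-\vartheta^*))^2}{\|Ux\|}d\sigma=\lambda_0D_t .$$
As $\|g_t\|\le1$, this also gives $\lambda_0^2D_t\le1$. Projection does not increase distances, so
$$D_{t+1}\le\Big(1-\frac2t\Big)D_t+\frac{2\xi_t}{\lambda_0t}+\frac{G^2}{\lambda_0^2t^2}.$$
Here $\xi_t$ has conditional mean zero and lies in an interval of length $2G\sqrt{D_t}$.

Put $Y_t=(t-1)\lambda_0^2D_t/G^2$ and $\psi_t=\log\mathbb Ee^{Y_t/4}$. For $t\ge2$, Hoeffding's lemma gives
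$$\mathbb E_te^{Y_{t+1}/4}\le\exp\Big(\frac1{4t}+\Big(1-\frac1{2(t-1)}\Big)\frac{Y_t}4\Big).$$
By Jensen's inequality, $\psi_{t+1}\le\frac1{4t}+(1-\frac1{2(t-1)})\psi_t$. Since $\psi_2\le1/4$, induction gives $\psi_t\le1/2$. Markov's inequality then gives $\mathbb P(Y_{\tau+1}>6\Lambda)\le e^{-\Lambda}$. ∎

**Lemma C.2.** The output of $\mathrm{LS}(S)$, with $\tau\le T$, contains $\theta_i$ with probability at least $1-1/n$. Its width satisfies $\int_Sw^2d\sigma\le C\log n/(\delta\tau)$.

*Proof.* The width bound follows from $\int_Sx^\top\Sigma^{-1}x\,d\sigma=d$.

For a net point $\theta'$, let $V_t(\theta')$ be the squared error of $\theta'$ minus that of $\theta_i$ on user $t$. Set it to zero unless her data are revealed and $\bar X_t\in S$. Then $|V_t|\le1$, its mean is
$$e(\theta')=\delta\,\mathbb E\big[\mathbf 1\{\bar X_t\in S\}(\mu(X_t^\top\theta')-\mu(X_t^\top\theta_i))^2\big],$$
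and its second moment is at most $4e(\theta')$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ every net point satisfies
$$\Big|\sum_tV_t(\theta')-\tau e(\theta')\Big|\le\tau e(\theta')/2+C\log n .$$
The net point nearest to $\theta_i$ has $\tau e(\theta')\le L^2$, because $\delta\tau\le n$. Hence $\tau e(\hat\theta)\le C\log n$. Finally, $e(\hat\theta)\ge c\delta(\hat\theta-\theta_i)^\top\Sigma(\hat\theta-\theta_i)$. ∎

### C.2 Bounding the Uncertainty

Put $n_\ell=\varepsilon^2\tau_\ell$. A complete epoch $\ell$ lasts at least $2\tau_\ell$ rounds, so every epoch that starts has $1\le n_\ell\le n$. The confidence sets only shrink. Hence the widths, the sets $S_i$ and the uncertainty are nonincreasing over the epochs. Call an epoch *good* if every set returned in earlier epochs contains the parameter it estimates.

**Lemma C.3.** In a good epoch $\ell$, any policy that uses only plausible arms has one-round expected regret at most $C\Delta_\ell$. Moreover, with $h=h(\theta)$ and $1/0=\infty$,
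$$\tau_\ell\Delta_\ell\le Cb_\ell,\qquad b_\ell:=\min\Big\{\varepsilon^{-2}\Lambda_\ell\,\varphi(n_\ell,h),\ \frac{\log n}{\delta h}\Big\}.$$

*Proof.* Every optimal arm is plausible. For each plausible arm $i$, the interval $[l_i(x),u_i(x)]$ contains both $x^\top\theta_i$ and $\max_jl_j(x)$. So the values $x^\top\theta_i$ of the plausible arms differ by at most $2W(x)$. This proves the first claim.

It also shows that, when two or more arms are plausible, the widest one has $|f_i(x)|\le2w_i(x)$. Writing $\Delta=\Delta_\ell$, we conclude that some arm $i$ satisfies
$$\Delta\le KI_i,\qquad I_i=\int_{S_i}w_i\mathbf 1\{|f_i|\le2w_i\}\,d\sigma .$$

The case $\ell=0$ is immediate, since $\Delta\le2$ and $b_0\ge c\varepsilon^{-2}$. Assume $\ell\ge1$ and $\Delta>0$. The previous epoch made at least $\tau_\ell\Delta/2$ users pull arm $i$ at every context. Lemma C.1 and $\Lambda_{\ell-1}\le2\Lambda_\ell$ therefore give, with $\nu^2=C\Lambda_\ell/n_\ell$,
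$$\int_{S_i}w_i\,d\sigma\le\nu,\qquad \sup_\Omega w_i\le\eta:=\nu/\sqrt\Delta .$$
In particular $\Delta\le K\nu$, which suffices if $h=0$. For $h>0$, we claim that
$$\Delta^3\le C\nu^4/h^2,\qquad \Delta\le C\nu^2/h^{k+1}. \tag{C.1}$$

Suppose first that $\eta>|h_i|/8$. Then $\Delta\le64\nu^2/h^2$. Multiplying by $\Delta^2\le K^2\nu^2$ gives the first inequality. The second holds because $k\ge1$ and $h\le2$.

Suppose next that $\eta\le|h_i|/8$. Then $h_i<0$ would force $I_i=0$, so $h_i>0$. Let $m=\sigma\{f_i\ge0\}$. Parts (b) and (c) of Lemma A.1 give, respectively,
$$\Delta\le\frac{C\eta^2m}h=\frac{C\nu^2m}{\Delta h},\qquad \Delta\le\frac{C\nu^2}{mh}.$$
Their product is the first inequality of (C.1). The second follows from the bound on the right and Lemma A.1(a).

Together with $\Delta\le K\nu$, (C.1) gives $\tau_\ell\Delta\le C\varepsilon^{-2}\Lambda_\ell\varphi(n_\ell,h)$.

Finally, $I_i\le(C/h)\int_{S_i}w_i^2d\sigma$. For $h_i>0$ this is Lemma A.1(c). For $h_i<0$ it holds because $|f_i|\le2w_i$ implies $w_i\ge h/2$. Lemma C.2 now gives $\tau_\ell\Delta\le C\log n/(\delta h)$. ∎

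*Proof of Theorem 3.1.* A good epoch costs at most $C(\tau_\ell\Delta_\ell+1)\le Cb_\ell$, including its forced exploration.

Suppose that the first incorrect set is returned in epoch $\ell$. This has probability at most $K(2e^{-\Lambda_\ell}+1/n)\le3K\tau_\ell/T$. Epoch $\ell$ itself is good. Every arm that is plausible later was plausible in epoch $\ell$, and every later uncertainty is at most $\Delta_\ell$. So the later epochs cost at most $CT\Delta_\ell\le CTb_\ell/\tau_\ell$ in total, plus $K$ per epoch for rounding.

Weighting by the probability of this event and using $b_\ell\ge c$, we get
$$\mathrm{Reg}(T;\theta)\le C\sum_{\ell:\,n_\ell\le n}b_\ell . \tag{C.2}$$
The sum has $O(\log n)$ terms. The $n_\ell$ double and $\Lambda_\ell=1+\log(n/n_\ell)$. Hence, for each fixed $p>0$,
$$\sum_\ell\Lambda_\ell n_\ell^p\le C_pn^p,\qquad\sum_\ell\Lambda_\ell\le C\log^2n. \tag{C.3}$$
Both bounds of the theorem follow. ∎

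## Appendix D: Proof of the Upper Bounds in Section 4

*Theorem 4.1.* Write $h=h(\theta)$ with $\theta\sim\Pi$. For $N\ge1$, put $s_N=N^{-1/(3k+1)}$. Split the range of $h$ into the intervals $(s/2,s]$ with $s=2,1,\frac12,\dots$. By Lemma A.2,
$$\mathbb E\,\varphi(N,h)\le C\sum_{s\le s_N}N^{1/3}s^{d-k-2/3}+C\sum_{s>s_N}s^{d-2k-1}.$$
Since $d-k\ge1$, the first sum is at most $Cs_N^{d-2k-1}$. The total is therefore at most $CN^\rho$, $C\log(2N)$ or $C$, according as $d$ is less than, equal to or greater than $2k+1$. Integrating (C.2) and applying (C.3) gives the three upper bounds. ∎

*Theorem 4.2.* If $\gamma=0$ or $h_*=n^{-1/(3k+1)}$, the bounds just proved for the algorithm with $\delta=0$ suffice. Otherwise $\gamma=2k+1-d>0$ and $\delta=\varepsilon^2h_*^k$. We apply Theorem 3.1 and Lemma A.2 on three events.

* The event $h>h_*$ contributes at most $C\varepsilon^{-2}\log^2n\cdot\mathbb E[h^{-k-1}\mathbf 1\{h>h_*\}]\le C\varepsilon^{-2}h_*^{-\gamma}\log^2n$.
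* The event $1/n<h\le h_*$ meets $O(\log n)$ dyadic intervals. Each contributes at most $C\delta^{-1}h_*^{d-k-1}\log^2n=C\varepsilon^{-2}h_*^{-\gamma}\log^2n$.
* The event $h\le1/n$ contributes at most $CT/n=C\varepsilon^{-2}$. ∎

## Appendix E: Proof of the Lower Bounds

We first bound the average regret along a segment of instances on which arm 1 is barely optimal. We then construct such segments and integrate over them. Bounding information by regret is a familiar device in dynamic pricing (Broder and Rusmevichientong, 2012). Here it applies because private information is quadratic in the probability of pulling arm 1.

### E.1 Regret Along a Ray

Fix a small constant $\kappa\le1/64$, to be chosen in Section E.2, and put $c_0=\kappa^2/3$. Consider a family $\theta(s)$, $0<s\le4c_0$, in which $\theta_2,\dots,\theta_K$ are fixed and
$$\theta_1(s)=b+sv,\qquad\|b\|\le1/4,\quad\|v\|=1 .$$
Write $f^s$ for the advantage of arm 1 under $\theta(s)$.

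Let $V\perp v$ be a $k$-dimensional subspace, and decompose $x=y+z$ with $y\in V$ and $z\perp V$. For $a\in(0,1]$, in some orthonormal coordinates on $V$, put $|y|_a=\|(y_1,ay_2,\dots,ay_k)\|$. We call the family a *ray of aspect $a$* if there are a closed convex cone $V_+\subset V$ and a continuous, positively homogeneous function $N$ on $V_+$ with the following properties.

* **(R1)** $\kappa|y|_a\le N(y)\le|y|_a$ on $V_+$, and $\{y\in V_+:|y|_a\le1\}$ has $k$-dimensional volume at least $\kappa a^{1-k}$.
* **(R2)** If $x\in\mathcal X$, then $y\in V_+$ and $f^s(x)\le s\,v^\top z-N(y)$.
* **(R3)** If $y\in V_+$, $\|y\|\le\kappa$ and $\|z-v/2\|\le1/4$, then $x\in\mathcal X$ and equality holds in (R2).

**Proposition E.1.** Take a ray of aspect $a$ and $0<h\le c_0a$. Put $m=h^ka^{1-k}$ and $\omega=\varepsilon^2m+\delta$. Every $(\varepsilon,\delta)$-LDP algorithm satisfies
$$\frac1h\int_h^{4h}\mathrm{Reg}(T;\theta(s))\,ds\ge cR,\qquad R:=\frac{\log(1+\omega m^2hT)}{\omega h}.$$

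*Proof.* Note that $m\le h$. Let $R_t(s)$ be the expected regret in round $t$ under $\theta(s)$, and let $\mathbb P_s^t$ be the law of $H_t$. In Steps 1–3, we fix $s\in[h,2h]$ and $\lambda\in(0,1]$, and put $s'=(1+\lambda)s$.

*Step 1: frequent pulls of arm 1 are costly.* Let $u\ge0$. If $x\in\Omega$ and $f^s(x)\ge-u$, then $\kappa|y|_a\le2h+u$ by (R1) and (R2). The points of $\mathbb B$ that satisfy this inequality have volume at most $Cm$ when $u\le h$. When $u>h$, they lie in the slab $|y_1|\le3u/\kappa$. Hence
$$\sigma\{f^s\ge-u\}\le C(m+u).$$

Consider a policy that pulls arm 1 with probability $p$ and has one-round expected regret $\varrho$ under $\theta(s)$. A pull of arm 1 with $f^s(\bar X_t)<-u$ costs at least $\zeta u/A$. Thus $p\le C(m+u+\varrho/u)$ for all $u>0$, and so $p\le C(m+\sqrt\varrho)$. Since $2\sqrt\varrho\le m+\varrho/m$, we obtain
$$\varepsilon^2p^2+\delta p\le C\omega(m+\varrho/m). \tag{E.1}$$

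*Step 2: information is bounded by regret.* Given the history before a round, let $P$ and $P'$ be the laws of the user's triple under $\theta(s)$ and $\theta(s')$. They differ only in the reward of arm 1, whose means differ by at most $2L\lambda h$. Both means lie in $[\zeta/2,1-\zeta/2]$, because $\|\theta_1\|\le1/2$ along the ray.

So $|dP/dP'-1|$ is at most $C\lambda h$ when arm 1 is pulled, and zero otherwise. Lemma 2.1, (E.1) and the chain rule give
$$\mathrm{KL}(\mathbb P_s^t\,\|\,\mathbb P_{s'}^t)\le C\lambda^2h^2\omega\Big(m(t-1)+\frac{\mathrm{Reg}(T;\theta(s))}m\Big). \tag{E.2}$$

*Step 3: the two instances require different decisions.* Let $D$ be the set of points $y+z$ with $y\in V_+$, $\|z-v/2\|\le1/4$ and
$$(1+\lambda/3)\,s\,v^\top z\le N(y)\le(1+2\lambda/3)\,s\,v^\top z .$$
On $D$ we have $h/4\le s\,v^\top z\le3h/2$. Hence $N(y)\le3h$ and $\|y\|\le3h/(\kappa a)\le\kappa$. By (R3), $D\subset\mathcal X\cap\mathbb B$, and on $D$
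$$f^s\le-\lambda h/12,\qquad f^{s'}\ge\lambda h/12 .$$

By homogeneity and (R1), the slice of $D$ at each admissible $z$ has volume at least
$$\big((1+2\lambda/3)^k-(1+\lambda/3)^k\big)(h/4)^k\kappa a^{1-k}\ge c\lambda m .$$
So the radial projection of $D$ onto $\Omega$ has measure at least $c\lambda m$. The two inequalities for $f^s$ and $f^{s'}$ remain valid on it.

At contexts with these directions, arm 1 costs at least $c\lambda h$ under $\theta(s)$, and every other arm costs at least $c\lambda h$ under $\theta(s')$. The policy is determined by $H_t$, which is independent of $X_t$. Therefore
$$R_t(s)+R_t(s')\ge c\lambda^2mh\,\big(1-\mathrm{TV}(\mathbb P_s^t,\mathbb P_{s'}^t)\big). \tag{E.3}$$

*Step 4: averaging.* Let $F=\{s\in[h,2h]:\mathrm{Reg}(T;\theta(s))\le R\}$. If $F$ has measure less than $h/2$, the proposition is immediate. Otherwise put $q=\omega m^2hT$ and
$$\chi_t=1+\log(1+q)+q(t-1)/T,\qquad\lambda_t^2=\frac{c_1m}{h\chi_t},$$
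where $c_1\le1$ is a small constant. Then $\lambda_t\le1$.

For $s\in F$ and $\lambda=\lambda_t$, the right side of (E.2) is at most $C\lambda_t^2(h/m)\chi_t=Cc_1$. Choose $c_1$ so that this is at most $1/2$. Pinsker's inequality and (E.3) give
$$R_t(s)+R_t((1+\lambda_t)s)\ge cm^2/\chi_t .$$
Integrate over $F$, and change variables in the second term. This gives $\int_h^{4h}R_t(s)\,ds\ge chm^2/\chi_t$. Comparing the sum over $t$ with an integral,
$$\sum_{t=1}^T\frac{m^2}{\chi_t}\ge\frac{m^2T}q\log\Big(1+\frac q{1+\log(1+q)}\Big)\ge\frac{c\log(1+q)}{\omega h}.$$
The last step holds because the ratio of the two logarithms is positive and continuous in $q$, and tends to one as $q\to0$ and as $q\to\infty$. ∎

### E.2 Construction of Rays

Conditions (R1)–(R3) become weaker as $\kappa$ decreases. We take $\kappa$ small enough for the constructions below.

**Spherical case.** Let $\theta_2,\dots,\theta_{k+2}$ be the vertices of a $k$-dimensional simplex that contains $b$. Let $V$ be the subspace parallel to the simplex, and let $v\perp V$. Set
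$$V_+=V,\qquad N(y)=\max_{2\le j\le k+2}y^\top(\theta_j-b).$$
Comparing arm 1 with these arms gives (R2), with equality if $K=k+2$.

If $K>k+2$, then $k=d-1$, and we require $v^\top(\theta_j-b)\le-1/8$ for $j>k+2$. The points in (R3) then have $z=tv$ with $t\ge1/4$, so
$$x^\top(\theta_j-b)\le2\kappa-1/32\le0\le N(y)\qquad(j>k+2).$$
Hence (R3) holds.

The *reference ray* of aspect $a$ has $b=0$, $v=e_d$ and $V=\mathrm{span}(e_1,\dots,e_k)$. Its simplex is the image under $\mathrm{diag}(1,a,\dots,a)$ of a regular simplex with center $0$ and circumradius $1/4$. If $K>k+2$, we set $\theta_K=-v/2$ and $\theta_j=-v/4$ for $k+2<j<K$. Then $|y|_a/(4k)\le N(y)\le|y|_a/4$, which gives (R1).

Now take $a=1$ and let $(\theta_2,\dots,\theta_K)$ range over a small neighborhood of the reference configuration. Let $b$ range over a $k$-dimensional disc of small fixed radius around the centroid of the simplex. Let $v$ be any unit vector orthogonal to $V$ if $K=k+2$, and the unit normal near $e_d$ otherwise. By continuity, all these families are rays of aspect one with a common $\kappa$. The map $(b,v,s)\mapsto\theta_1$ is injective. In polar coordinates on $V^\perp$, its volume element is $s^{d-k-1}ds\,dv\,db$.

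**Polyhedral case.** Write $\mathcal X=\{x:o_l^\top x\ge0\text{ for all }l\}$ with finitely many vectors $o_l$. Let $v$ be a unit vector on an edge of $\mathcal X$, and put
$$V=v^\perp,\qquad V_+=\{y\in V:o_l^\top y\ge0\text{ for all }l\text{ with }o_l^\top v=0\}.$$
The cone $V_+$ contains the projection of $\mathcal X$, so it has nonempty interior in $V$. It contains no line, because the constraints active along an edge span $V$. Hence there is an open ball of vectors $p\in V$ with $\|p\|<1/8$ and $p^\top y\ge\kappa\|y\|$ on $V_+$.

Let $(\theta_2,\dots,\theta_K)$ satisfy $\|\theta_2\|<1/8$ and $x^\top\theta_j<x^\top\theta_2$ for all $x\in\Omega$ and $j\ge3$. These configurations have positive volume, since $\mathcal X$ contains no line. Put $b=\theta_2-p$ and $N(y)=p^\top y$. Then $f^s(x)=s\,v^\top z-N(y)$ on $\mathcal X$, so (R1) and (R2) hold with $a=1$.

For small $\kappa$, the constraints with $o_l^\top v>0$ hold at all the points in (R3). This gives (R3). The map $(p,s)\mapsto\theta_1$ is an isometry, and $d-k-1=0$.

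**Integration.** In both cases, Assumption 3 shows that the Bayes regret is at least $c$ times an average, over rays of aspect one, of
$$\int_0^{4c_0}\mathrm{Reg}(T;\theta(s))\,s^{d-k-1}ds .$$
For $h\ge c_0h_*$ and $m=h^k$, we have $\varepsilon^2h^k\le\omega\le C\varepsilon^2h^k$. Let $\mathcal H\subset[c_0h_*,c_0]$ be any set for which the intervals $(h,4h)$, $h\in\mathcal H$, are disjoint. Proposition E.1 gives
$$\mathrm{BReg}^*(T,\varepsilon,\delta)\ge c\,\varepsilon^{-2}\sum_{h\in\mathcal H}h^{d-2k-1}\log(1+nh^{3k+1}). \tag{E.4}$$

### E.3 Proof of the Lower Bounds in Theorems 4.1 and 4.2

Note that $nh_*^{3k+1}\ge1$. If $d<2k+1$, take $\mathcal H=\{c_0h_*\}$ in (E.4) to get $c\,\varepsilon^{-2}h_*^{-\gamma}$. If $d\ge2k+1$, take $\mathcal H=\{c_0\}$ to get $c\,\varepsilon^{-2}\log n$. This proves the lower bound of Theorem 4.2.

If $\delta\le\varepsilon^2n^{-1/3}$, then $h_*=n^{-1/(3k+1)}$. The same two choices then prove Theorem 4.1 for $d\ne2k+1$. For $d=2k+1$, take
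$$\mathcal H=\{4^jc_0h_*:\ j=0,1,\dots,\lfloor\log_4(1/h_*)\rfloor\}.$$
The $j$-th term of the sum in (E.4) is at least $c(1+j)$. The sum is therefore at least $c\log^2n$. ∎

### E.4 Proof of Theorem 3.2

We first check that the reference ray has separation at least $h$ when $h\le c_0a$ and $s\in[h,4h]$. On this ray, $N(y)\ge\kappa a\|y\|\ge4h\|y\|$.

* Arm 1 has $f_1(v)=s\ge h$.
* For $2\le j\le k+2$, let $y\in V$ be the unit normal to the facet opposite $\theta_j$, oriented toward $\theta_j$. Then $y^\top\theta_j=N(y)\ge4h$, and $y^\top\theta_i\le0$ for $i\ne j$.
* If $K>k+2$, then $f_K(-v)\ge1/4$.
* For $k+2<j<K$, compare $\theta_j$ with $\theta_K$, with the best vertex of the simplex, and with the average of these two. This gives $f_j(y+tv)\le-\max\{|t|/4,N(y)/2\}$. On $\Omega$, one of $|t|$ and $\|y\|$ is at least $1/2$, so $h_j\le-h$.

Proposition E.1 with $a=1$ and $h=c_0$ now gives the bound $c\,\varepsilon^{-2}\log n$.

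For the other bound, we may assume $h\ge c_0n^{-1/4}$. Indeed, raising $h$ to this value shrinks the class of instances and leaves $\varphi(n,h)=\sqrt n$ unchanged. Put
$$m_*=\max\{h^k,(nh)^{-1/3}\},$$
so that $n^{-1/3}\le m_*\le Ch$.

As $a$ ranges over $[h/c_0,1]$, the number $m=h^ka^{1-k}$ takes every value in $[h^k,c_0^{k-1}h]$. We can therefore choose $a$ with $cm_*\le m\le m_*$. The assumption on $\delta$ gives $\varepsilon^2m\le\omega\le C\varepsilon^2m$, and $\omega m^2hT\ge nm^3h\ge c$. By Proposition E.1, some $s\in[h,4h]$ satisfies
$$\mathrm{Reg}(T;\theta(s))\ge\frac c{\varepsilon^2m_*h}=c\,\varepsilon^{-2}\min\{h^{-(k+1)},\ n^{1/3}h^{-2/3}\}\ge c\,\varepsilon^{-2}\varphi(n,h).\qquad∎$$
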